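# The Perturbation Function of Polynomial Semi-Infinite Programming: A Computable Limit and Iterated Logarithmic Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the perturbation function obtained by bounding the integral of the constraint violation in a semi-infinite program. The data are polynomials, and the measure is the normalized Lebesgue measure on a compact semialgebraic domain in $R^m$. The program is feasible and its objective is bounded below; no coercivity, convexity or constraint qualification is assumed. For rational data, the limit of the perturbation function at zero is an algebraic number, and lower semicontinuity at zero is decidable, in polynomial time when the dimensions are fixed. With $n$ variables, the function either is constant to the right of zero or approaches its limit at the exact order $\varepsilon^{a_0}/(L_1^{a_1}\cdots L_n^{a_n})$. Here $L_l$ is the $l$-fold iterated logarithm of $1/\varepsilon$, and the exponents are rational, with $a_0>0$, $a_l\ge0$ and $a_1+\dots+a_n\le(m-1)a_0$. Every such order occurs with $n+1$ variables, and $L_n$ already occurs with $n$ variables when $m=2$. Convergence rates follow for the smooth augmented Lagrangian algorithm of Liu and Wang with its largest admissible multipliers.

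## 1. Introduction

This paper concerns the semi-infinite program (SIP)

$$\inf\{f(x)\mid x\in X\},\qquad X=\{x\in R^n\mid g(x,s)\le0\ \text{for all } s\in\Omega\}. \tag{1.1}$$

Throughout, $f$ and $g$ are real polynomials, and $\Omega\subset[0,1]^m$ is a nonempty semialgebraic set equal to the closure of its interior. We assume that

$$X\ne\emptyset,\qquad \inf_{x\in R^n}f(x)>-\infty. \tag{1.2}$$

Let $\mu$ be the normalized Lebesgue measure on $\Omega$, and put

$$\varphi(x)=\int_\Omega[g(x,s)]_+\,d\mu(s),\qquad \theta_f(\varepsilon)=\inf\{f(x)\mid\varphi(x)\le\varepsilon\}. \tag{1.3}$$

Then $X=\{\varphi=0\}$, and $\theta_f(0)$ is the optimal value of (1.1).

Integral penalties for SIP are classical (see [1]), and so is the link between duality gaps and lower semicontinuity of perturbation functions (see [2]). Liu and Wang [3] proposed a smooth augmented Lagrangian algorithm based on $\varphi$. Without any coercivity, they proved that its objective values converge to

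$$\theta^*=\lim_{\varepsilon\to0^+}\theta_f(\varepsilon). \tag{1.4}$$

Thus the algorithm finds the optimal value exactly when $\theta_f$ is lower semicontinuous at zero. Their theorem gives neither a test for this condition nor a rate. We ask what kind of number $\theta^*$ is for polynomial data, whether it can be computed exactly, and at which rates $\theta_f$ can approach it.

If violation is measured by a semialgebraic residual such as $\max_s[g(x,s)]_+$, the answers are standard. The perturbation function is then semialgebraic, and the rate is a rational power. See [4] for such arguments and [5] for recent results on unbounded constraint sets. Integration, however, leaves the semialgebraic class, and it can change the limit (Example 5.1).

Comte, Lion and Rolin [6] and Cluckers and Miller [7] showed that integrals like $\varphi$ are polynomials in subanalytic functions and their logarithms. Hence $\theta_f$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ of [8]. This gives no decision procedure, and it allows many more growth rates than actually occur. For integrals depending on one parameter, the familiar rates are a power times a power of a single logarithm [9]. We find that minimization over $x$ produces deeper logarithms.

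In this paper, we prove three results.

First, for rational data, $\theta^*$ is algebraic and computable, and the criterion of [3] is decidable (Theorem 3.2 and Corollary 3.3).

Second, unless $\theta_f$ is constant to the right of zero, $\theta^*-\theta_f(\varepsilon)$ lies, for small $\varepsilon$, between two positive constant multiples of

$$\psi_a(\varepsilon)=\frac{\varepsilon^{a_0}}{L_1^{a_1}\cdots L_n^{a_n}},\qquad L_1=\log\frac1\varepsilon,\quad L_{l+1}=\log L_l, \tag{1.5}$$

where

$$a_0,\dots,a_n\in\mathbb Q,\qquad a_0>0,\qquad a_1,\dots,a_n\ge0,\qquad a_1+\dots+a_n\le(m-1)a_0 \tag{1.6}$$

(Theorem 4.3).

Third, every vector satisfying (1.6) is realized on the cube $[0,1]^m$ with $n+1$ variables. If the last inequality is an equality, $n$ variables suffice (Theorem 5.2). This determines all rates that occur for a given $m$. For example, a polynomial program with two variables and a square index set can have the rate $\varepsilon/\log\log(1/\varepsilon)$. To our knowledge, these three results are new.

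Section 2 recalls the algorithm and the tools we quote. Section 3 treats the limit, and Section 4 the rates. Section 5 contains the examples.

## 2. Smooth Augmented Lagrangian Algorithm and Preliminaries

We write $A\asymp B$ if $cB\le A\le CB$ for positive constants $c,C$. These letters may change from line to line. The set $\mathbb N$ contains $0$, and $\mathbf 1$ is the vector of ones. The $l$-fold iterated logarithm is $\log_l$, with $\log_0t=t$. Put

$$\omega(\varepsilon)=\theta^*-\theta_f(\varepsilon)\quad(\varepsilon>0),\qquad\omega(0)=0.$$

Then $\omega$ is nondecreasing, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, and $\theta^*-f(x)\le\omega(\varphi(x))$ for every $x$.

Let $\phi:R\to R$ be nonnegative, increasing and continuously differentiable, with $\phi(t)\ge t$ and $\lim_{t\to+\infty}\phi(t)/t=1$.

**Algorithm 2.1** (see [3]). Fix $r_0,\varepsilon_0,\rho_0>0$, and let $r_k=2^{-k}r_0$ and $\varepsilon_k=2^{-k}\varepsilon_0$. For $k=0,1,\dots$, perform the following steps.

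*Step 1.* Choose $0<\lambda_k\le\min\{r_k^{-1/2},\varepsilon_k^{-1/2}\}$. Find $x_k$ with $F_k(x_k)\le\inf F_k+\varepsilon_k$, where

$$F_k=f+\lambda_kP_k+\frac{\rho_k}2P_k^2,\qquad P_k(x)=r_k\int_\Omega\phi\Big(\frac{g(x,s)}{r_k}\Big)d\mu(s).$$

*Step 2.* Take $\rho_{k+1}=\rho_k$ if $\varphi(x_k)\le\varepsilon_k$, and $\rho_{k+1}=2\rho_k$ otherwise.

Since $[t]_+\le\phi(t)\le C(1+[t]_+)$, we have

$$\varphi\le P_k\le C(\varphi+r_k). \tag{2.1}$$

We use the following standard facts about semialgebraic sets [10, 11]:

- cell decomposition and semialgebraic selection;
- the uniform bound on the number of connected components in a semialgebraic family;
- a semialgebraic function of $\delta$ either vanishes for all small $\delta>0$ or is asymptotic to $c\delta^a$, with $c\neq0$ and $a\in\mathbb Q$;
- quantifier elimination takes polynomial time when the total number of variables is fixed and polynomials are encoded densely.

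We also need two deeper results.

**Proposition 2.2** (preparation; [12, Theorem 2.1]). *Let $H_1,\dots,H_p:R^N\times R\to R$ be semialgebraic. Then $R^{N+1}$ has a finite semialgebraic cover such that, on each member,*

$$H_i(y,t)=b_i(y)\,|t-\sigma(y)|^{q_i}\,U_i(y,t),\qquad |U_i-1|<\tfrac12,\qquad t\ne\sigma(y),$$

*where $q_i\in\mathbb Q$ and $\sigma,b_i,U_i$ are semialgebraic.*

**Proposition 2.3** (rectilinearization; [13, Theorem 1.5], without parameters). *Let finitely many bounded nonnegative semialgebraic functions be given on a semialgebraic set $D\subset R^n$. Then $D$ is the union of the images of finitely many maps $\pi:B\times(0,1)^d\to D$, with $B\neq\emptyset$ and $0\le d\le n$, having the following property. For each given function $H$, either $H\circ\pi\equiv0$, or $H(\pi(b,z))\asymp z^\alpha$ for some $\alpha\in\mathbb N^d$.*

The set $B$ collects the coordinates that stay away from zero in the statement of [13]. The exponents are nonnegative because the functions are bounded. We call the maps $\pi$ *charts*.

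## 3. Limit of the Perturbation Function

We replace each integration by the area of the largest rectangle under the graph. Inscribed boxes were used for a related purpose in [14].

Let $V_m(x,s)$ equal $[g(x,s)]_+$ on $\Omega$ and zero elsewhere. For $i=m,\dots,1$ and $s'=(s_1,\dots,s_{i-1})$, define

$$V_{i-1}(x,s')=\sup\{(b-a)c\mid 0\le a<b\le1,\ c\ge0,\ V_i(x,s',t)\ge c\ \text{for all } t\in(a,b)\}.$$

These functions are semialgebraic. Put

$$V=V_0,\qquad H(x)=1+\max_{s\in\Omega}[g(x,s)]_+,\qquad \vartheta(\delta)=\inf\{f(x)\mid V(x)\le\delta\}.$$

**Lemma 3.1.** *For every $\gamma\in(0,1)$, there is a constant $C_\gamma$ such that $V\le\varphi\le C_\gamma V^\gamma H^{1-\gamma}$ on $R^n$.*

*Proof.* We have $V_{i-1}\le\int_0^1V_i\,dt$, and $\Omega$ has volume at most one. Fubini's theorem gives $V\le\varphi$.

For the other inequality, note that $0\le V_i\le H$. For $c>0$, the set $\{t\in[0,1]\mid V_i(x,s',t)\ge cH(x)\}$ has at most $K$ components, with $K$ independent of $(x,s',c)$. Each component has length at most $\min\{1,V_{i-1}/(cH)\}$. Hence, for $0<\gamma'<\gamma''\le1$,

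$$\int_0^1\Big(\frac{V_i}H\Big)^{\gamma''}dt\le K\int_0^1\gamma''c^{\gamma''-1}\Big(\frac{V_{i-1}}{cH}\Big)^{\gamma'}dc=\frac{K\gamma''}{\gamma''-\gamma'}\Big(\frac{V_{i-1}}H\Big)^{\gamma'}.$$

Apply this $m$ times, with exponents decreasing from $1$ to $\gamma$. $\square$

**Theorem 3.2.** *The following statements hold.*

(i) *$\theta^*=\lim_{\delta\to0^+}\vartheta(\delta)$.*

(ii) *If $\vartheta$ is constant for small $\delta>0$, then $\omega(\varepsilon)=0$ for small $\varepsilon$. Otherwise $\theta^*-\vartheta(\delta)\asymp\delta^{a_0}$ for a rational $a_0>0$, and $\omega(\varepsilon)=\varepsilon^{a_0+o(1)}$.*

(iii) *Suppose that $f$, $g$ and the polynomials describing $\Omega$ have rational coefficients. Then $\theta^*$ is algebraic. There is an algorithm that computes $\theta^*$ exactly, decides which case of (ii) holds, and computes $a_0$ in the second case. For fixed $n$ and $m$, it runs in time polynomial in the dense input size.*

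*Proof.* Let $\vartheta^*=\lim_{\delta\to0^+}\vartheta(\delta)$, which is finite by (1.2). Lemma 3.1 gives $\vartheta\le\theta_f$, so $\vartheta^*\le\theta^*$.

Let $\delta\mapsto x(\delta)$ be any semialgebraic map with $V(x(\delta))\le\delta$. Then $H(x(\delta))\le C\delta^{-p}$ for some $p$. Taking $\gamma$ close to one in Lemma 3.1, we obtain, for every $\eta\in(0,1)$ and small $\delta$,

$$\varphi(x(\delta))\le C_\eta\,\delta^{1-\eta}. \tag{3.1}$$

*Case 1.* Suppose that $\vartheta(\delta)=\vartheta^*$ for small $\delta>0$. Select $x(\delta)$ with $f(x(\delta))\le\vartheta^*+\delta$. By (3.1), $\theta^*\le\vartheta^*$. Thus $\theta^*=\vartheta(\varepsilon)\le\theta_f(\varepsilon)\le\theta^*$ for small $\varepsilon>0$.

*Case 2.* Otherwise, $\vartheta^*-\vartheta(\delta)\asymp\delta^{a_0}$ with a rational $a_0>0$. Select $x(\delta)$ with $f(x(\delta))\le(\vartheta^*+\vartheta(\delta))/2$. Again $\theta^*=\vartheta^*$ by (3.1), and

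$$\omega(C_\eta\delta^{1-\eta})\ge c\delta^{a_0},\qquad\omega(\varepsilon)\le\theta^*-\vartheta(\varepsilon)\le C\varepsilon^{a_0}.$$

Since $\eta$ is arbitrary, (i) and (ii) follow.

For (iii), the graph of $\vartheta$ and its limit at zero are defined by explicit first-order formulas over $\mathbb Q$. The number of variables, and the number of occurrences of each input formula, are bounded in terms of $n$ and $m$. Quantifier elimination therefore yields $\theta^*$ as an algebraic number and distinguishes the two cases.

It also yields a nonzero polynomial vanishing on the graph of $\vartheta$ for small $\delta>0$. Its degree $\Gamma$ is polynomially bounded for fixed $n,m$. In Case 2, rewrite this polynomial in the variables $\delta$ and $\theta^*-\vartheta$. Two of its monomials must have the same order as $\delta\to0$, so $a_0=p/q$ with integers $1\le p,q\le\Gamma$. For each candidate, the assertion that $(\theta^*-\vartheta(\delta))^q\asymp\delta^p$ near zero is a first-order sentence in boundedly many variables. Testing the candidates gives $a_0$. $\square$

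**Corollary 3.3.** *For rational data, it is decidable whether $\theta_f$ is lower semicontinuous at zero, and hence whether the objective values of Algorithm 2.1 converge to the optimal value. For fixed $n$ and $m$, the decision takes polynomial time.*

*Proof.* The number $\theta_f(0)$ is first-order definable from (1.1). Compare it with $\theta^*$ and apply [3, Corollary 3.5]. (The existence of a minimizer, assumed in [3], is used there only through $X\neq\emptyset$.) $\square$

## 4. Convergence Properties

Theorem 3.2 leaves a factor $\varepsilon^{o(1)}$ undetermined. Two lemmas identify it. The first is a two-sided version, with nonnegative terms only, of the description of integrals in [6, 7], and it uses the same method.

**Lemma 4.1.** *There are finitely many semialgebraic functions $u_j\ge0$ and $v_{jl}\ge2$ on $R^n$ such that*

$$\varphi\asymp\sum_ju_j\prod_{l=1}^{m-1}\log v_{jl}. \tag{4.1}$$

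*Proof.* The function $\int_0^1V_m\,ds_m$ is semialgebraic in the remaining variables. Indeed, on each piece of a cell decomposition, it is a finite sum of differences of a polynomial antiderivative of $g$, evaluated at semialgebraic endpoints. It remains to show that each of the other $m-1$ integrations adds at most one logarithmic factor. Missing factors can be supplied by $v_{jl}=2$.

Consider one term $u\prod_{l=1}^p\log v_l$, a function of $(y,t)$ with finite integral over $t\in[0,1]$ for every $y$. Apply Proposition 2.2 to $u,v_1,\dots,v_p$, and refine the cover to a cell decomposition of the strip $0\le t\le1$. Only cells whose fibers are intervals contribute.

On such a fiber, $\tau=|t-\sigma(y)|$ ranges over an interval $(A,B)$ with semialgebraic endpoints $0\le A<B<\infty$. Moreover,

$$u\asymp b(y)\tau^q,\qquad\log v_l\asymp\chi_l(\tau):=\log\big(2b_l(y)\tau^{q_l}\big)\ge\log2.$$

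The last inequality persists at positive endpoints. We may restrict to the set where $b>0$. Since $\chi_l$ is affine in $\log\tau$, with fixed slope,

$$\chi_l(\tau)\le C\chi_l(\tau')\big(1+|\log(\tau/\tau')|\big). \tag{4.2}$$

If $q\le-1$, finiteness of the integral forces $A>0$. We claim that

$$\int_A^B\tau^q\prod_l\chi_l(\tau)\,d\tau\asymp
\begin{cases}
(B-A)B^q\prod_l\chi_l(B),&B\le2A,\\
B^{q+1}\prod_l\chi_l(B),&B>2A,\ q>-1,\\
A^{q+1}\prod_l\chi_l(A),&B>2A,\ q<-1,\\
\log(B/A)\prod_l\chi_l(\sqrt{AB}),&B>2A,\ q=-1.
\end{cases}$$

The first line follows from (4.2). In the second and third lines, (4.2) gives the upper bound, and integration over $(B/2,B)$ or $(A,2A)$ gives the lower bound.

In the last line, substitute $\log\tau$. A positive affine function on an interval is at most twice its midpoint value. On the middle half of the interval, it is at least half that value. This proves the claim.

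The four cases are semialgebraic conditions on $y$, and each expression has the required form with at most $p+1$ logarithms. Extend each term by zero outside its domain, and sum. $\square$

The second lemma concerns a linear program whose right-hand side depends logarithmically on the unknown. Write $\Lambda_l=\log_lE$, so that $\Lambda_0=E$.

**Lemma 4.2.** *Let $J$ be finite and nonempty. Let $\alpha,\beta_j,\kappa_j\in\mathbb N^d$, with $\beta_j\ne0$ and $\sum_i\kappa_{ji}\le K$ for $j\in J$. Put*

$$b_j(\xi)=E+\sum_{i=1}^d\kappa_{ji}\log(1+\xi_i),\qquad h(E)=\inf\{\alpha\cdot\xi\mid\xi\ge0,\ \beta_j\cdot\xi\ge b_j(\xi)\ \text{for all } j\}.$$

*There are rational numbers $a_0,\dots,a_d\ge0$, with $a_1+\dots+a_d\le Ka_0$, such that*

$$h(E)=\sum_{l=0}^da_l\Lambda_l+O(1)\qquad(E\to\infty).$$

*Proof.* All constants are independent of $E$, which is taken large. Call $\xi$ *admissible* if it satisfies the constraints defining $h(E)$.

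Adding $T\mathbf 1$ to $\xi$ increases $\beta_j\cdot\xi$ by at least $T$, and $b_j(\xi)$ by at most $K\log(1+T)$. This gives a repair rule.

**(R)** If $\xi\ge0$ violates each constraint by at most $\sigma\ge0$, then $\xi+C(1+\sigma)\mathbf 1$ is admissible. Thus $h(E)\le\alpha\cdot\xi+O(1+\sigma)$.

In particular, $h(E+t)=h(E)+O(1+|t|)$.

For a fixed vector $b\in R^J$, let

$$Q(b)=\{\xi\ge0\mid\beta_j\cdot\xi\ge b_j\text{ for all }j\},\qquad\operatorname{val}(b)=\min_{\xi\in Q(b)}\alpha\cdot\xi.$$

We use three facts from linear programming.

**(F1)** By duality, $\operatorname{val}(b)=\max_{y\in Y}y\cdot b$ for a fixed finite set $Y$ of nonnegative rational vectors.

**(F2)** Each vertex of $Q(b)$ equals $Wb$, where $W$ belongs to a fixed finite set of rational matrices.

**(F3)** Let $\xi\in Q(b)$ and $\Delta=\alpha\cdot\xi-\operatorname{val}(b)$. By Hoffman's bound [15], some minimizer lies within distance $C\Delta$ of $\xi$. Also, some vertex $\xi'$ satisfies

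$$\xi'\le(d+1)\xi,\qquad\alpha\cdot\xi'\le\operatorname{val}(b)+(d+1)\Delta.$$

For the last assertion, write $\xi$ as a convex combination of at most $d+1$ vertices plus a nonnegative vector. Then take the vertex of largest weight.

Call a family $\xi=\xi(E)$ *good* if it is admissible and $\alpha\cdot\xi\le h(E)+O(1)$.

*Step 1: Passing to a vertex.* Let $\xi$ be good, and let $\Delta=\alpha\cdot\xi-\operatorname{val}(b(\xi))$. By (F3), the linear program with right-hand side $b(\xi)$ has a minimizer within distance $C\Delta$ of $\xi$. This minimizer violates the original constraints by at most $K\log(1+C\Delta)$. By (R),

$$h(E)\le\alpha\cdot\xi-\Delta+O\big(1+\log(1+C\Delta)\big).$$

It follows that $\Delta=O(1)$, and so

$$h(E)=\operatorname{val}(b(\xi))+O(1). \tag{4.3}$$

Now (F3) gives a vertex $\xi'\le(d+1)\xi$ of $Q(b(\xi))$ with cost at most $h(E)+O(1)$. It violates the original constraints by at most $K\log(d+1)$. By (R) and (F2), there is a good family of the form

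$$\tilde\xi=Wb(\xi)+O(1), \tag{4.4}$$

where $W$ may depend on $E$ within its finite set.

*Step 2: Separating the scales.* We claim that, for each fixed $p\ge0$, there is a good family in which every coordinate satisfies

$$1+\xi_i\asymp\Lambda_l\ \text{ for some } l<p,\qquad\text{or}\qquad1+\xi_i=O(\Lambda_p). \tag{4.5}$$

In the first alternative, we say that $i$ has *level* $l$. The alternative and the level may depend on $E$, but the constants do not.

For $p=0$, take any good family and replace $\xi_i$ by $\min\{\xi_i,2E\}$. Neither the cost nor any $b_j(\xi)$ increases. Each $\beta_j\cdot\xi$ is either unchanged or at least $2E$. Since $2E\ge E+K\log(1+2E)$, admissibility is preserved.

Suppose that (4.5) holds for $p$. Each $\log(1+\xi_i)$ is then $\Lambda_{l+1}+O(1)$ with $l<p$, or $O(\Lambda_{p+1})$. By (4.4),

$$\tilde\xi_i=\sum_{l=0}^pc_{il}\Lambda_l+O(\Lambda_{p+1}),$$

with coefficients from a fixed finite set. The first nonzero coefficient, if there is one, is positive because $\tilde\xi_i\ge0$. Hence $\tilde\xi$ satisfies (4.5) for $p+1$.

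*Step 3: Stopping at an empty level.* Take $p=d+1$. There are only $d$ coordinates, so some $q\in\{0,\dots,d\}$ is the level of none of them. Let $I$ be the set of coordinates with levels $l_i<q$. All other coordinates are $O(\Lambda_{q+1})$. Define

$$b_j^0=E+\sum_{i\in I}\kappa_{ji}\Lambda_{l_i+1}.$$

This is a combination of $\Lambda_0,\dots,\Lambda_q$, and

$$b_j^0-O(1)\le b_j(\xi)\le b_j^0+O(\Lambda_{q+2}).$$

By (4.3) and (F1),

$$\operatorname{val}(b^0)-O(1)\le h(E)\le\operatorname{val}(b^0)+O(\Lambda_{q+2}). \tag{4.6}$$

For a suitable constant $C$, the point $\xi+C\mathbf 1$ belongs to $Q(b^0)$. Applying (F3) to it gives a vertex $\xi'$ of $Q(b^0)$ with

$$\xi'\le(d+1)(\xi+C\mathbf 1),\qquad 0\le\alpha\cdot\xi'-\operatorname{val}(b^0)=O(\Lambda_{q+2}).$$

Consider the difference $\alpha\cdot\xi'-\operatorname{val}(b^0)$ and the coordinates $\xi_i'$ with $i\notin I$. All of them are $O(\Lambda_{q+1})$. By (F1) and (F2), they are also combinations of $\Lambda_0,\dots,\Lambda_q$ with coefficients from a fixed finite set. Therefore they vanish for large $E$.

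Consequently $b_j(\xi')\le b_j^0+O(1)$, and (R) gives $h(E)\le\operatorname{val}(b^0)+O(1)$. Together with (4.6) and (F1), this shows that, for some $y\in Y$,

$$h(E)=y\cdot b^0+O(1)=\sum_{l=0}^da_l\Lambda_l+O(1),$$

where

$$a_0=\sum_jy_j,\qquad a_l=\sum_jy_j\sum_{i\in I,\ l_i=l-1}\kappa_{ji}\quad(l\ge1).$$

These coefficients have the stated properties.

So far the vector $a$ may depend on $E$, within a finite set. The sums given by two different vectors differ in absolute value by an amount tending to infinity. On the other hand, $h$ and each of these sums vary by $O(1)$ on unit intervals. Hence $a$ is eventually constant. $\square$

**Theorem 4.3.** *Either $\omega(\varepsilon)=0$ for all small $\varepsilon$, or there is a vector $a$ satisfying* (1.6) *such that*

$$\theta^*-\theta_f(\varepsilon)\asymp\psi_a(\varepsilon)\qquad(\varepsilon\to0^+).$$

*In the second case, $a_0$ is the exponent of Theorem 3.2.*

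*Proof.* With the functions of Lemma 4.1, let

$$D=\{x\mid f(x)<\theta^*,\ u_j(x)\le1\text{ for all }j\}.$$

For small $\varepsilon$, the inequality $\varphi\le\varepsilon$ implies that all $u_j\le1$. Therefore

$$\omega(\varepsilon)=\sup\{\theta^*-f(x)\mid x\in D,\ \varphi(x)\le\varepsilon\}, \tag{4.7}$$

where the supremum of the empty set is zero.

The functions $\theta^*-f$, $u_j$ and $1/v_{jl}$ are bounded and nonnegative on $D$. Apply Proposition 2.3 to them, and put $\xi_i=-\log z_i$ in each chart. Then $\theta^*-f\asymp\exp(-\alpha\cdot\xi)$, and each nonzero $u_j$ is comparable to some $\exp(-\beta_j\cdot\xi)$. Since $v_{jl}\ge2$, we also have $\log v_{jl}\asymp1+\gamma_{jl}\cdot\xi$ with $\gamma_{jl}\in\mathbb N^d$. Expanding the products in (4.1) and reindexing gives

$$\varphi\asymp\sum_{j\in J}\exp(-\beta_j\cdot\xi)\prod_{i=1}^d(1+\xi_i)^{\kappa_{ji}},\qquad\beta_j,\kappa_j\in\mathbb N^d,\quad\sum_i\kappa_{ji}\le m-1.$$

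The set $J$ is nonempty, because $f<\theta^*\le\theta_f(0)$ implies $\varphi>0$.

If some $\beta_j=0$, then $\varphi$ is bounded away from zero on the chart, and the chart does not contribute to (4.7) for small $\varepsilon$. If no chart remains, the first alternative holds.

For a remaining chart, apply Lemma 4.2 with $K=m-1$ and $E=\log(1/\varepsilon)$. The inequality $\varphi\le\varepsilon$ implies admissibility of $\xi$ for $E-C$. Conversely, it follows from admissibility for $E+C$. By (R), these shifts and the restriction to $\xi>0$ change $h$ only by $O(1)$. The contribution of the chart to (4.7) is thus comparable to

$$\exp(-h(E))\asymp\varepsilon^{a_0}L_1^{-a_1}\cdots L_d^{-a_d},\qquad d\le n.$$

Among the finitely many charts, one with the lexicographically smallest exponent vector dominates. Since $\omega(\varepsilon)\to0$, this vector is nonzero. The inequality $\sum_{l\ge1}a_l\le(m-1)a_0$ then forces $a_0>0$. The last assertion follows from Theorem 3.2(ii). $\square$

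Only $\theta^*$ and $a_0$ are covered by the polynomial time bound; we make no such claim for $a_1,\dots,a_n$. Since the logarithms in (1.5) can only speed up convergence, $\theta^*$ and $a_0$ suffice for the following test.

**Corollary 4.4.** *There is $\lambda\ge0$ with $\inf(f+\lambda\varphi)=\theta_f(0)$ if and only if $\theta^*=\theta_f(0)$ and either $\omega$ vanishes near zero or $a_0\ge1$. For rational data, this is decidable, in polynomial time for fixed $n$ and $m$.*

*Proof.* We have $\inf(f+\lambda\varphi)=\inf_{\varepsilon\ge0}(\theta_f(\varepsilon)+\lambda\varepsilon)$. Since $f$ is bounded below, a suitable $\lambda$ exists exactly when $\theta_f(0)-\theta_f(\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0$. Apply Theorems 4.3 and 3.2. $\square$

**Corollary 4.5.** *Run Algorithm 2.1 with $\lambda_k\asymp2^{k/2}$, for instance with the largest admissible multipliers.*

(i) *If $\omega$ vanishes near zero or $a_0\ge1/2$, then $|f(x_k)-\theta^*|=O(2^{-k/2})$.*

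(ii) *If $a_0<1/2$, then, for large $k$,*

$$\theta^*-f(x_k)\asymp\Delta_k:=\Big(2^{a_0k/2}\prod_{l=1}^n(\log_{l-1}k)^{a_l}\Big)^{-1/(1-a_0)}.$$

*Proof.* We have $\rho_k\le C\lambda_k^2$ and $r_k\asymp\varepsilon_k\asymp\lambda_k^{-2}$. By (2.1), for every $x$,

$$f(x_k)+\lambda_k\varphi(x_k)\le f(x)+C(t+t^2),\qquad t=\lambda_k\varphi(x)+\lambda_k^{-1}. \tag{4.8}$$

Letting $\varphi(x)\to0$ and $f(x)\to\theta^*$ gives

$$f(x_k)+\lambda_k\varphi(x_k)\le\theta^*+C\lambda_k^{-1}. \tag{4.9}$$

In particular, $\varphi_k:=\varphi(x_k)\to0$.

In case (i), $\theta^*-f(x_k)\le\omega(\varphi_k)\le C\sqrt{\varphi_k}$. By (4.9), $\lambda_k\varphi_k\le C\sqrt{\varphi_k}+C\lambda_k^{-1}$, so $\sqrt{\varphi_k}\le C\lambda_k^{-1}$. This bounds $\theta^*-f(x_k)$ from above, and (4.9) bounds it from below.

In case (ii), put $\eta_k=\Delta_k/\lambda_k$. Direct substitution shows that $\psi_a(\eta_k)\asymp\Delta_k$. Also $\Delta_k\to0$ and $\lambda_k\Delta_k\to\infty$.

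Fix $\zeta\in(0,1)$. By Theorem 4.3, for large $k$ there is $x$ with $\varphi(x)\le\zeta\eta_k$ and $f(x)\le\theta^*-c\zeta^{a_0}\Delta_k$, where $c$ is independent of $\zeta$. For this $x$, the last term of (4.8) is at most $C\zeta\Delta_k+o(\Delta_k)$. Choosing $\zeta$ small, we obtain

$$f(x_k)+\lambda_k\varphi_k\le\theta^*-c'\Delta_k.$$

This proves the lower bound in (ii). It also gives $\varphi_k>0$ and $\lambda_k\varphi_k\le\omega(\varphi_k)\le C\psi_a(\varphi_k)$.

The function $\psi_a(\varepsilon)/\sqrt\varepsilon$ is decreasing near zero. So, if $\varphi_k\ge\eta_k$, then

$$\Delta_k\,\frac{\varphi_k}{\eta_k}\le C\Delta_k\sqrt{\frac{\varphi_k}{\eta_k}}.$$

Thus $\varphi_k\le C\eta_k$ in all cases, and $\theta^*-f(x_k)\le\omega(C\eta_k)=O(\Delta_k)$. $\square$

## 5. Examples

The first example shows that $\theta^*$ cannot be found by replacing the integral with a maximum.

**Example 5.1.** Let $\Omega=[0,1]$, $f=(1-x_1)^2$ and $g=x_1^2(1-x_2^2s)$. Then $X=\{x_1=0\}$ and $\theta_f(0)=1$. For $|x_2|\ge1$, we have $\varphi=x_1^2/(2x_2^2)$, so $\theta^*=0$. In contrast, $\max_sg=x_1^2$. The corresponding perturbation function is $(1-\sqrt\varepsilon)^2$ on $[0,1]$, which is continuous.

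We now prove the converse of Theorem 4.3.

**Theorem 5.2.** *Let $m,N\ge1$, and let $a=(a_0,\dots,a_N)$ satisfy* (1.6) *with $N$ in place of $n$. There is a program* (1.1) *with rational polynomial data, $\Omega=[0,1]^m$ and $N+1$ variables, which satisfies* (1.2)*, has an optimal solution, and obeys*

$$\theta_f(0)-\theta_f(\varepsilon)\asymp\psi_a(\varepsilon)\qquad(\varepsilon\to0^+).$$

*If $a_1+\dots+a_N=(m-1)a_0$, then $N$ variables suffice.*

*Proof.* Put $\nu=m-1$. If $\nu=0$, all logarithmic exponents vanish. We then carry out the construction below with $N=0$ and one variable, and add dummy variables afterwards.

*Step 1: The construction.* For $1\le j\le N$, let $\nu_j=\nu$ and $y_j=a_j/\nu$. If $\sum_{j\le N}y_j=a_0$, take $n=N$. Otherwise take $n=N+1$, $\nu_n=0$ and $y_n=a_0-\sum_{j\le N}y_j$. In both cases, all $y_j$ are nonnegative and

$$\psi_a(\varepsilon)=\prod_{j=1}^n\big(\varepsilon/L_j^{\nu_j}\big)^{y_j}. \tag{5.1}$$

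Let $q$ be a common denominator of the $y_j$, and define

$$z_i=x_i^{2q},\qquad Z=z_1\cdots z_n,\qquad w_j=Z^mz_{j+1}\quad(j<n),\qquad w_n=Z^m.$$

Let $v_j=z_j\cdots z_n$ if $\nu_j>0$, and $v_j=1$ if $\nu_j=0$. With $t_j=j/(n+1)$, put

$$G_j=w_j^2-(s_m-t_j)^2\prod_{i<m}(s_i+v_j)^2,$$

$$g=\sum_{j=1}^nG_j\prod_{i\ne j}(s_m-t_i)^{2m+4},\qquad f=-\Big(1-\sum_iz_i\Big)\prod_{j=1}^nw_j^{3y_j}.$$

These are polynomials with rational coefficients.

If $Z=0$, then $g\le0$ and $f=0$. If $Z>0$, then $g>0$ at $s_m=t_1$. Thus $X=\{Z=0\}$, every feasible point is optimal, and $\theta_f(0)=0$. Also $f\ge-1$, and $f<0$ requires $z\in(0,1)^n$. We restrict attention to $z\in(0,1]^n$.

*Step 2: The size of $\varphi$.* We have $v_j\ge Z$ and $Z^{m+1}\le w_j\le Z^m$. Therefore $G_j>0$ only in the strip $|s_m-t_j|<Z$. For small $Z$, the intervals $(t_j-Z,t_j+Z)$ are disjoint and lie in $[0,1]$. Write $\chi_j=\log(1+1/v_j)$. Integrating first in $s_m$ gives

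$$\int_\Omega[G_j]_+\,d\mu=\tfrac43w_j^3\chi_j^\nu,\qquad\mu\{G_j\ge w_j^2/2\}=\sqrt2\,w_j\chi_j^\nu.$$

On the cube, $[g]_+\le\sum_j[G_j]_+$. On the set $\{G_j\ge w_j^2/2\}$, we have

$$g\ge cw_j^2-CZ^{2m+4}\ge c'w_j^2$$

for small $Z$. Since $\chi_j$ is constant when $\nu_j=0$, it follows that

$$\varphi\asymp\sum_{j=1}^nw_j^3\chi_j^{\nu_j}. \tag{5.2}$$

When $Z$ is bounded away from zero, so is $\varphi$, by compactness. Hence (5.2) applies whenever $\varphi$ is small.

*Step 3: The upper bound.* Suppose that $\varphi\le\varepsilon$, with $\varepsilon$ small. We prove by induction on $j$ that

$$w_j^3\le C\varepsilon/L_j^{\nu_j}. \tag{5.3}$$

If $\nu_j=0$, this is immediate from (5.2). The term $j=n$ in (5.2) gives $Z^{3m}\le C\varepsilon$. So, if $\nu_1>0$, then $\chi_1\ge\log(1/Z)\ge cL_1$, and (5.3) holds for $j=1$.

Suppose that (5.3) holds for some $j<n$, and that $\nu_{j+1}>0$. If $Z^{3m}\le\varepsilon/L_{j+1}^\nu$, then (5.3) holds for $j+1$ because $w_{j+1}\le Z^m$. Otherwise,

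$$z_{j+1}^3=\frac{w_j^3}{Z^{3m}}\le C\Big(\frac{L_{j+1}}{L_j}\Big)^\nu.$$

Then $\chi_{j+1}\ge\log(1/z_{j+1})\ge cL_{j+1}$, and (5.2) again gives (5.3) for $j+1$.

By (5.1) and (5.3), $-\theta_f(\varepsilon)\le C\psi_a(\varepsilon)$.

*Step 4: The lower bound.* Choose $z$ by

$$Z^{3m}=\frac{\varepsilon}{L_n^{\nu_n}},\qquad z_{j+1}^3=\frac{L_n^{\nu_n}}{L_j^\nu}\quad(1\le j<n),\qquad z_1=\frac Z{z_2\cdots z_n}.$$

All $z_i$ tend to zero with $\varepsilon$. Moreover, $w_j^3=\varepsilon/L_j^{\nu_j}$ and $\chi_j\le CL_j$ for every $j$. Hence $\varphi\le C\varepsilon$ by (5.2), and $-f\ge\psi_a(\varepsilon)/2$ by (5.1). Since $\psi_a(\varepsilon/C)\asymp\psi_a(\varepsilon)$, the proof is complete. $\square$

**Example 5.3.** Take $m=2$, $N=n$, $a_0=a_n=1/3$, and all other exponents zero. Theorem 5.2 gives a polynomial program with $n$ variables and a square index set for which

$$\theta_f(0)-\theta_f(\varepsilon)\asymp\Big(\frac{\varepsilon}{\log_n(1/\varepsilon)}\Big)^{1/3}.$$

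So the depth $n$ in Theorem 4.3 cannot be lowered. By Corollary 4.5, Algorithm 2.1 with its largest admissible multipliers satisfies

$$\theta_f(0)-f(x_k)\asymp\frac{2^{-k/4}}{\sqrt{\log_{n-1}k}}$$

on this program. For $m=1$, in contrast, (1.6) excludes all logarithms.
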